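\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\U}{\mathrm{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ty}{\mathrm{ty}}
\newcommand{\op}[1]{\mathbf{#1}}

\title{Polynomial coherence and homotopy canonicity\\ for objective type theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective type theory is Martin-L\"of type theory without definitional equality. We study the version with $\Pi$, $\Sigma$, identity types, natural numbers and universes, assuming neither function extensionality nor uniqueness of identity proofs. We show that it is conservative to make its computation rules definitional in the manner of Martin-L\"of's theory of 1975, which has no rule $\xi$. Moreover, fully explicit derivations translate in polynomial time into objective proofs with definitions. We deduce that the theory without additional axioms has homotopy canonicity, and that provable equality of its closed terms is decidable.
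\end{abstract}

\section{Introduction}

A proof in Martin-L\"of type theory leaves its calculations to the reader. Whenever two types are definitionally equal, a term of one is accepted as a term of the other, and nothing in the term records why. Recovering the reason can take a non-elementary amount of time, already for simple types \cite{statman}. Following a suggestion of Geuvers and Wiedijk \cite{gw} that conversions should be stored in proofs, van den Berg and den Besten \cite{bb} proposed \emph{objective type theory}. It has no definitional equality, each computation rule is an element of an identity type, and proofs can be checked in quadratic time.

Their paper ends with three questions about the price of this. Is there a coherence theorem, saying that definitional equality proves nothing new? Does the theory have \emph{homotopy canonicity}: can every closed term of type $\N$ effectively be proved equal to a numeral? And can the growth of proofs be kept under control?

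The three questions share one difficulty. Two terms may be convertible in several ways, and in objective type theory these become different paths. Transports along them must sometimes be identified, which calls for a path between paths. That path may itself have been constructed in several ways, and so on.

The difficulty disappears under uniqueness of identity proofs (UIP). Hofmann's conservativity theorem \cite{hofmann} assumes UIP and function extensionality, as does Winterhalter's extension of it to a target without conversion \cite{winterhalter}. Spadetto \cite{spadetto} instead restricts attention to a class of types which are sets. Without UIP, Isaev \cite{isaev} has settled the case of the unit type, and Bocquet \cite{bocquet20,bocquet23} has reduced the general problem to conditions on higher congruences. Homotopy canonicity is known for univalent theories \cite{ks,bocquetrezk,chs}, but these keep a definitional $\beta$-rule.

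In this paper we address all three questions, using neither UIP nor function extensionality. One restriction is then unavoidable. The rule $\xi$ identifies two functions whose bodies are convertible, and objective type theory cannot imitate it: we will see that it does not prove $\lambda x.x=\lambda x.(\lambda y.y)x$. However, this rule is also absent from Martin-L\"of's first published type theory \cite{ml75}. There conversion may be used freely in typing the body of a function, but abstraction introduces a new constant with a defining equation. We formulate a theory $\M$ of this kind which contains objective type theory.

Our first main result, Theorem \ref{coherence}, is that $\M$ is conservative over objective type theory, in every context, and that the translation takes polynomial time. The input is a fully explicit derivation, whose size is defined in Section \ref{size}. The output is an objective proof which may use definitions, themselves unfolded only propositionally. The context may contain any axioms, including instances of univalence.

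Our second main result, Theorem \ref{canonicity}, is that objective type theory with universes, and without axioms, has homotopy canonicity. In fact we determine all its closed identity types. Two closed terms are provably equal precisely when they have the same value in $\M$, and any two closed proofs of such an equality are provably equal. So a decidable notion of definitional equality can be recovered from a theory which was designed to have none.

The proof has two ingredients. First, we show that objective type theory is a free first-order theory, by giving every term a most general well-typed generalisation. This is a typed analogue of Hughes's supercombinators \cite{hughes}, and the proof uses Plotkin's anti-unification \cite{plotkin}. Secondly, we run congruence closure \cite{no} inside a context, with a variable for each class of terms and a path for each application of a constant. Replacing operations by relations in this way is an idea of Makkai \cite{makkai}. Congruence closure in type theory has been studied by Selsam and de Moura \cite{sm}, who use UIP. We show that for computation rules it can be scheduled so that every identification is an instance of path induction. Termination plays a role here like the one it has in the work of Kraus and von Raumer \cite{kvr}.

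Section 2 fixes the type theory and Section 3 gives its first-order presentation. Section 4 introduces $\M$. Congruence closure is the subject of Section 5. The two main results are proved in Sections 6 and 7, and Section 8 lists some open problems.

\section{Objective type theory}

\subsection{The syntax}

We extend the system of \cite{bb} with $\Sigma$-types, natural numbers and non-cumulative Russell-style universes $\U_i\in\U_{i+1}$. A \emph{type} is a term of some $\U_i$. We write $\equiv$ for syntactic equality up to renaming of bound variables.

A term is \emph{compound} if it is neither a variable nor a universe. It then has the form $o([\vec x_1]t_1,\ldots,[\vec x_n]t_n)$, where $o$ is one of the operations in the appendix. Universe levels are part of the name of an operation. Each operation has a single rule, with one premise $\Gamma,\Xi_j\vdash t_j\in T_j$ for each argument and a result type $T$. The expressions $\Xi_j$, $T_j$ and $T$ are built from the arguments by operations and by substitution for bound variables. We divide the operations into \emph{type formers}, \emph{constructors}, \emph{eliminators} and \emph{conversions}, and give these the \emph{ranks} $1,2,3,4$.

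As the rules are syntax-directed, weakening, substitution, exchange and strengthening are admissible. Every well-typed term $t$ has a unique type $\ty(t)$, which is again well-typed. We identify contexts which differ only in their order. A \emph{context morphism} $\Theta'\to\Theta$ is a well-typed substitution of terms in $\Theta'$ for the variables of $\Theta$.

We use the elementary algebra of paths freely: transport, the groupoid laws and the action of terms on paths. This does not depend on definitional computation rules \cite{vdb,bb}.

\subsection{Definitions}

A \emph{script} is a list of definitions followed by a judgement. A definition takes a derivable judgement $\Theta\vdash t\in A$, with variables $\vec z$, and adds two constants
\[ d(\vec z)\in A,\qquad \delta_d(\vec z)\in d(\vec z)=_A t, \]
which may afterwards be instantiated by any context morphism into $\Theta$. This introduces no definitional equality, so the syntax-directed algorithm checks scripts in polynomial time. Replacing $d(\sigma)$ by $t[\sigma]$ and $\delta_d(\sigma)$ by reflexivity turns a script into a derivable judgement without definitions. Scripts matter only for our bounds on size.

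\subsection{Anodyne maps}

\begin{definition}
A context morphism $i:\Theta'\to\Theta$ is \emph{anodyne} if for every type $T$ in $\Theta$ and every $\Theta'\vdash u\in T[i]$ there are a term $\Theta\vdash u^\circ\in T$ and a path $u^\circ[i]=u$ in $\Theta'$. We call $u^\circ$ an \emph{extension} of $u$.
\end{definition}

\begin{lemma}\label{anodyne}
\begin{enumerate}
\item Anodyne maps compose. If $i:\Theta'\to\Theta$ is anodyne, so is $[\Theta',\Xi[i]]\to[\Theta,\Xi]$ for any list of parameters $\Xi$.
\item The projection $[\Theta,y\in X,p\in a=y]\to\Theta$ and all its sections are anodyne.
\item Let $\Theta$ contain distinct variables $y,y'\in X$ and variables $p\in a=y$ and $p'\in a=y'$. Then the substitution of $y,p$ for $y',p'$ is anodyne. The term $a$ may mention $y$ and $y'$, and $y$ may also be a closed term.
\end{enumerate}
For the maps in (2) and (3), with or without parameters, a script for the extension and its path can be computed in time polynomial in the lengths of the contexts, the map, $T$ and $u$.
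\end{lemma}

\begin{proof}
(1) For a composite, extend twice and concatenate the paths. For one parameter $y$, extend $\lambda y.u$ to a term $F$ and put $u^\circ:\equiv F\,y$. Then $F[i]\,y=(\lambda y.u)\,y=u$. Repeat this for each parameter.

(2) Call a telescope of two variables \emph{contractible} if for any instances $(y,p)$ and $(y',p')$ there are paths $e\in y=y'$ and $e_*p=p'$. Fix an instance $(y_0,p_0)$. Transport along these two paths gives maps $\phi_{y,p}:T(y_0,p_0)\to T(y,p)$ with pointwise inverses $\psi_{y,p}$. Then $\phi_{y,p}(\psi_{y_0,p_0}u)$ extends $u$, so the instance is anodyne. For the projection put $u^\circ:\equiv u[y_0,p_0/y,p]$, and obtain $u^\circ=u$ by extending reflexivity. The telescope in (2) is contractible by path induction.

(3) Since $y$ and $y'$ have the same type, we may assume that $y$ precedes $y'$, and then that $p$ precedes $p'$. Adjoin $q\in y=y'$ and $h\in p^{-1}\cdot p'=q$. The projection to $\Theta$ is anodyne by (2). Move $q$ directly behind $y'$ and $h$ directly behind $p'$. Substituting $y,\op{refl}$ for $y',q$ is anodyne by (1) and (2). This leaves the telescope
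\[ p'\in a=y,\qquad h\in p^{-1}\cdot p'=\op{refl}. \]
It is contractible, because concatenation with $p^{-1}$ is an equivalence. So substituting $p$ and the inverse law for $p'$ and $h$ is anodyne too. The composite of the three maps is the one in the statement.

The proofs of (2) and (3) use a bounded number of fixed derivation schemes, whose instances have polynomial length. Each parameter costs a bounded number of further definitions and adds one $\Pi$ to the type $T$.
\end{proof}

When we extend along a long composite, we name each intermediate term and path by a definition. The costs of the steps then add up.

\section{Principal terms}

In this section we remove the binders from objective type theory in a way that commutes with substitution.

\begin{lemma}\label{context}
Let $s$ be a compound term which is well-typed in some context. Its free variables form a context $\Delta_s$, determined by $s$, in which $s$ is well-typed. If $s[\sigma]$ is well-typed in $\Gamma$, then $\sigma$ is a context morphism $\Gamma\to\Delta_s$.
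\end{lemma}

\begin{proof}
Each free occurrence of a variable is an argument $t_j$ of an operation. So the type of the variable is $T_j$, which is computed from subterms of $s$ in a way that commutes with substitution. Now apply strengthening.
\end{proof}

In this situation we call $s$ a \emph{generalisation} of $s[\sigma]$.

\begin{proposition}\label{principal}
Every well-typed compound term $t$ has a generalisation which generalises all the others. It is unique up to renaming.
\end{proposition}

\begin{proof}
Up to renaming there are finitely many generalisations, and two which generalise each other agree. So it suffices to find a common generalisation of $s$ and $s'$ when $s[\sigma]\equiv t\equiv s'[\sigma']$.

Consider terms $u$ and $u'$, well-typed in $[\Delta_s,\Xi]$ and $[\Delta_{s'},\Xi']$, such that $\Xi[\sigma]\equiv\Xi'[\sigma']$ and $u[\sigma]\equiv u'[\sigma']$. By uniqueness of types, $\ty(u)$ and $\ty(u')$ form another such pair. Define $u\wedge u'$ as follows.
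\begin{itemize}
\item If $u$ is a variable of $\Delta_s$ or $u'$ is a variable of $\Delta_{s'}$, it is a new variable $z_{u,u'}$ of type $\ty(u)\wedge\ty(u')$. In this case neither term mentions a variable of $\Xi$.
\item If both are the same variable of $\Xi$, or the same universe, it is that term.
\item Otherwise both begin with the same operation, and we apply $\wedge$ to the arguments.
\end{itemize}
By the remark in the first clause, $\wedge$ commutes with substitution for a variable $x$ of $\Xi$:
\[ (B\wedge B')[a\wedge a'/x]\equiv B[a/x]\wedge B'[a'/x]. \]
It therefore commutes with the formation of the expressions $\Xi_j,T_j,T$ in each rule.

We claim that $u\wedge u'$ has type $\ty(u)\wedge\ty(u')$ over $\Xi\wedge\Xi'$, whenever the latter is well-formed. Let the measure of $(u,u')$ be the position of the last variable of $\Delta_s$ in $u$ plus that of the last variable of $\Delta_{s'}$ in $u'$, counting $0$ if there is none. We use induction on the measure and then on length.

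In the first clause the pair of types has smaller measure. So the type of $z_{u,u'}$ is well-formed and mentions only new variables of smaller measure; in particular, these variables can be ordered into a context. The second clause is immediate. In the third, the induction hypothesis gives the premises of the rule one after the other. Hence $s\wedge s'$ is a well-typed compound term, and both $s$ and $s'$ are instances of it.
\end{proof}

We call the terms obtained in Proposition \ref{principal} \emph{principal}, and fix the names and the order of their variables. If $t\equiv s[\sigma]$ with $s$ principal, the entries of $\sigma$ are the \emph{components} of $t$. Introduce a first-order constant $c_s$ for each principal $s$, called an \emph{objective constant}, and define
\[ z^*:\equiv z,\qquad \U_i^*:\equiv\U_i,\qquad (s[\sigma])^*:\equiv c_s(\sigma^*). \]
A compound term $t$ and a well-typed instance $t[\tau]$ have the same principal generalisation. Indeed, that of $t[\tau]$ generalises $t$, and every generalisation of $t$ is one of $t[\tau]$. Consequently
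\begin{equation}\label{star}
(t[\tau])^*\equiv t^*[\tau^*].
\end{equation}

Give variables and universes \emph{weight} $0$. The weight of a compound term is the rank of its operation plus the largest weight of an argument, and the weight of $c_s$ is that of $s$.

\begin{lemma}\label{weight}
Let $s$ be principal, with arguments $t_j$. All constants in $\Delta_s^*$, $\ty(s)^*$ and $t_j^*$ have smaller weight than $c_s$.
\end{lemma}

\begin{proof}
The constants in $u^*$ have at most the weight of $u$. Inspecting the rules, we see that $T$ and the $T_j$ arise by repeated substitution from well-typed terms of smaller weight than the term being formed; the ranks were chosen for this. Since the types in $\Delta_s$ are among the $T_j$ for subterms of $s$, the claim follows from \eqref{star}.
\end{proof}

The \emph{closure} of a finite set $S$ of terms in $\Theta$ is the least set which contains $S$ and the variables of $\Theta$, and which contains the type and the components of each of its members other than universes. It is finite, and can be listed so that each such member comes after its type and its components. To see this, order the constants by weight and put the variables of $\Theta$, in order, above them. By Lemma \ref{weight}, passing from $t$ to its type or to a component decreases $t^*$ in the recursive path order \cite{dershowitz}, where all universes count as one least constant.

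\begin{remark}\label{groups}
In the appendix, the arguments before a semicolon are called \emph{parameters}; if there is no semicolon, all arguments are. The other arguments can always be replaced by fresh variables. The premises on the parameters are the same within each of the groups
\begin{gather*}
\{\Pi,\op{app}\},\quad\{\Sigma,\op{pair}\},\quad\{\lambda,\op{betaconv}\},\quad\{\op{split},\op{splitconv}\},\\
\{\op{idrec},\op{idconv}\},\quad\{\op{natrec},\op{zeroconv},\op{succconv}\}.
\end{gather*}
So the operations in one group have principal terms with exactly the same lists of parameters, followed by distinct fresh variables. For $=$, $\op{refl}$ and $\op{succ}$, the principal terms have distinct variables as arguments.
\end{remark}

\section{Type theory with conversion}

\subsection{The rules}

The terms of $\M$ are first-order terms built from variables, universes and constants. Each constant $c$ has a context $\Delta_c$ and a type $C$. Each \emph{equation} $\rho$ has a context $\Delta_\rho$ and two sides $l$ and $r$. The judgements are $t\in A$ and $t\doteq t'$, the second being definitional equality. If $\Delta$ declares $z_j\in B_j$, we write $\sigma\in\Delta$ for the judgements $\sigma_j\in B_j[\sigma]$.

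A \emph{derivation} in a context $[z_1\in A_1,\ldots,z_n\in A_n]$ is a list of judgements, each following from earlier ones by one of these rules.
\begin{enumerate}
\item From $A_k\in\U_i$ infer $z_k\in A_k$. Each variable is introduced once, in order.
\item $\U_i\in\U_{i+1}$.
\item From $\sigma\in\Delta_c$ infer $c(\sigma)\in C[\sigma]$.
\item From $\sigma\in\Delta_\rho$ infer $l[\sigma]\doteq r[\sigma]$.
\item From $t\in A$ and $A\doteq B$ infer $t\in B$.
\item From $t\in A$ infer $t\doteq t$. The relation $\doteq$ is symmetric and transitive. From $c(\sigma)\in A$, $c(\tau)\in B$ and all $\sigma_j\doteq\tau_j$ infer $c(\sigma)\doteq c(\tau)$.
\end{enumerate}
The constants and equations are generated as follows.

\emph{Objective constants.} Each $c_s$ has context $\Delta_s^*$ and type $\ty(s)^*$.

\emph{Computation.} Each principal conversion $\gamma$, of type $l=_T r$, gives two equations in the context $\Delta_\gamma^*$:
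\[ l^*\doteq r^*,\qquad \gamma^*\doteq\op{refl}(T;r)^*. \]

\emph{Abstraction.} Let $s\equiv\Pi(A,[x]B)$ be principal. Let $\mathcal D$ be a derivation in a context $[\Delta,x\in A^*[\sigma]]$ which establishes $\sigma\in\Delta_s^*$ before introducing $x$, and which ends in $t\in B^*[\sigma]$. Then there is a constant $\lambda_{\mathcal D}$ with context $\Delta$ and type $c_s(\sigma)$. If $\vec z$ are the variables of $\Delta$, its equation, in the context of $\mathcal D$, is
\[ \op{app}(A,[x]B;f,x)^*[\sigma,\ \lambda_{\mathcal D}(\vec z)/f]\doteq t. \]

By \eqref{star}, an objective judgement $\Gamma\vdash t\in A$ gives $\Gamma^*\vdash t^*\in A^*$ in $\M$. The usual structural facts hold by induction on derivations. Substitution is admissible, types are well-formed and unique up to $\doteq$, equal terms have a common type, and replacing a subterm by an equal one gives a well-typed and equal term.

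\begin{remark}
The theory $\M$ has the definition schemes of \cite{ml75} for our type formers, with arbitrary families and bodies. For a family $x\in A\vdash B\in\U_j$, abstraction gives $Y\in A\to\U_j$ with $Y\,x\doteq B$. Substituting $A$ and $Y$ into the translations of the objective terms $\Pi(X,[x]Y\,x)$ and $\Sigma(X,[x]Y\,x)$ gives its product and sum. In the same way one abstracts any motive and any clauses of an eliminator, and substitutes them into its generic objective instance. All computation rules then hold definitionally. As in \cite{ml75}, a function constant is compared only through its arguments, never through its body.
\end{remark}

\subsection{The size of a derivation}\label{size}

The \emph{size} of a derivation is the total length of the following data.
\begin{enumerate}
\item[(a)] Its lines.
\item[(b)] For each line which applies rule 3 or 4 to some $\lambda_{\mathcal D}$, a copy of $\mathcal D$, counted in the same way. This corresponds to the premise typing the body in the usual rules for $\lambda$ and $\beta$.
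\item[(c)] Once for each objective constant $c_s$ involved, the closure of $\{s\}$ in $\Delta_s$, written out. These are the typings which $s$ presupposes.
\end{enumerate}
A constant is involved if it occurs in these data or in the equation of a $\lambda_{\mathcal D}$ that does, or if one of its computation equations is used.

\subsection{Termination}

Call a constant \emph{rigid} if it comes from a type former or a constructor, or is some $\lambda_{\mathcal D}$. The left side of an equation is either $c_\gamma(\vec z)$ for a conversion $\gamma$, or has the form $e(\ldots,k(\ldots),\ldots)$, where $e$ comes from an eliminator and the rigid constant $k$ stands in the eliminated position. Remark \ref{groups} gives two facts.
\begin{enumerate}
\item[(O1)] The constant $c_\gamma$, or the pair $(e,k)$, determines the equation.
\item[(O2)] Each variable of the equation is an immediate argument of $c_\gamma$, $e$ or $k$.
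\end{enumerate}

A \emph{$\rho$-redex} is any term with these outer constants. It determines a substitution $\theta$ for $\Delta_\rho$ by (O2). We read the variables in the parameters of $\op{split}$, $\op{idrec}$ and $\op{natrec}$, and the argument of an application, from $e$; the remaining variables are read from $k$ or $c_\gamma$. Write $t\to t'$ if $t'$ results from replacing a $\rho$-redex in $t$ by $r[\theta]$.

Order the objective constants by weight, followed by the $\lambda_{\mathcal D}$ in order of generation. The \emph{owner} of an equation is $k$ if $e$ is an application, and otherwise the head of its left side. A term is \emph{auxiliary} for $\rho$ if it is well-typed in $\Delta_\rho$ and contains only constants preceding the owner. In a successor equation we also allow a variable $y$ of the type of the recursive call, and then substitute that call for $y$. Right sides are auxiliary.

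\begin{lemma}\label{termination}
Fix for each $\rho$ a finite set $R_\rho$ of auxiliary terms containing its right side. Write $t\succ t'$ if $t\to t'$, if $t'$ is a proper subterm of $t$, or if $t$ is a $\rho$-redex with substitution $\theta$ and $t'\equiv u[\theta]$ for some $u\in R_\rho$. Then no infinite $\succ$-chain starts at a well-typed term.
\end{lemma}

\begin{proof}
We use the strong normalisation theorem for ordinary Martin-L\"of type theory with $\Pi$, $\Sigma$, identity types, $\N$ and a hierarchy of universes: a well-typed term admits no infinite sequence of $\beta$-reductions and reductions of eliminators at constructors (see \cite{luo,goguen}).

In that theory, to \emph{pad} $t$ with $u$ is to form $(\lambda\_.t)\,u$. Define $\|c(\sigma)\|:\equiv\|c\|[\|\sigma\|]$ by recursion on constants, as follows.
\begin{itemize}
\item For $c_s$, start with the operation of $s$ applied to the $\|t_j^*\|$. If $s$ is a conversion, start with $\|\op{refl}(T;r)^*\|$ instead. For $\lambda_{\mathcal D}$, start with $\lambda x.\|t\|$.
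\item Each equation $\rho$ owned by $c$ has its right side as a body or clause of this term. Pad that part with $\|u\|$ for all $u\in R_\rho$, leaving the variable $y$ in place in the successor case.
\item Pad the whole term with the variables of $\Delta_c$. In a successor clause, pad each occurrence of $y$ correspondingly with the arguments of the recursive call.
\end{itemize}
Without the padding this is the evident interpretation of $\M$, which preserves typing and equality. Padding with well-typed terms changes neither.

By construction, the translation of a $\rho$-redex reduces to $\|r[\theta]\|$ padded with all the $\|u[\theta]\|$. Also, the translation of each argument of a constant occurs as a proper subterm. So every $\succ$-step becomes a non-empty sequence of reductions and passages to proper subterms. No infinite sequence of these starts at a strongly normalising term.
\end{proof}

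\section{Diagrams}

\subsection{The moves}

A \emph{diagram} over a context $\Delta$ of $\M$ will be an objective context with three kinds of variables: \emph{vertices}, \emph{edges} and \emph{cells}. The universes count as additional vertices of every diagram. Vertices stand for classes of terms, edges for applications of constants, and cells for uses of equations. A \emph{map} of diagrams $\xi:D\to E$ is a type-preserving substitution of vertices for vertices, edges for edges and cells for cells. It fixes the universes, and is a context morphism in the opposite direction.

Diagrams are defined relative to the following data for the constants and equations which they use. We construct these data by induction in Section 6. The word ``represents'' is explained after Definition \ref{moves}.
\begin{itemize}
\item For a constant $c$: a diagram $\partial c$ over $\Delta_c$, a vertex $X_c$ represented by its type, and a defined constant $c^\flat\in X_c$ in the context $\partial c$.
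\item For an equation $\rho$ with sides $e(\sigma)$ and $r$: a diagram $\partial\rho$ over $\Delta_\rho$, a map $\zeta:\partial e\to\partial\rho$ which sends the vertices named by $\Delta_e$ to vertices represented by $\sigma$, a vertex $x_r$ represented by $r$, and a defined constant $\rho^\flat\in e^\flat(\zeta)=x_r$ in the context $\partial\rho$.
\end{itemize}
If $\rho$ has an eliminated argument $k(\ldots)$, we fix an edge of $\partial\rho$ through which it represents its vertex, called the \emph{constructor edge}. We require every other edge of $\partial\rho$ to be represented by an auxiliary term, and put these terms in $R_\rho$.

\begin{definition}\label{moves}
A diagram is a context obtained from the empty one by the following \emph{moves}.
\begin{enumerate}
\item[(V)] If the next variable of $\Delta$ is $z\in B$, and $B$ represents a vertex $X\in\U_i$, add a vertex $x\in X$. We say that $z$ \emph{names} $x$.
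\item[(E)] Given $\xi:\partial c\to E$, add a vertex $x\in\xi(X_c)$ and an edge $p\in c^\flat(\xi)=x$.
\item[(C)] Given $\xi:\partial\rho\to E$, add an edge $p\in e^\flat(\xi\zeta)=\xi(x_r)$ and a cell $\alpha\in\rho^\flat(\xi)=p$. We say that $\alpha$ \emph{fires} $p$.
\item[(ME)] Given edges $p\in c^\flat(\xi)=x$ and $p'\in c^\flat(\xi)=x'$, with $x\not\equiv x'$ and not both fired, identify $x$ with $x'$ and $p$ with $p'$.
\item[(MC)] Given distinct cells $\alpha\in\rho^\flat(\xi)=p$ and $\alpha'\in\rho^\flat(\xi)=p'$, identify $p$ with $p'$ and $\alpha$ with $\alpha'$.
\end{enumerate}
The first three moves are \emph{additions} and the last two are \emph{merges}.
\end{definition}

An edge $p\in c^\flat(\xi)=x$ has \emph{label} $c$, \emph{boundary} $\xi$ and \emph{target} $x$. Its \emph{arguments} are the images $\xi(z)$ of the vertices named by the variables $z$ of $\Delta_c$. Cells have labels and boundaries in the same way.

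A variable \emph{represents} the vertex it names, and a universe represents itself. A term $c(\sigma)$ represents an edge with label $c$, and also its target, if the $\sigma_j$ represent its arguments. Representation is preserved by maps in the following sense.
\begin{itemize}
\item[$(\dagger)$] If $\xi:D\to E$ is a map and $\theta(z)$ represents $\xi(z)$ for each variable $z$, then $u[\theta]$ represents the image of whatever $u$ represents.
\end{itemize}

An \emph{origin} of a vertex $x$ is a variable naming it, an unfired edge with target $x$, or $x$ itself if it is a universe. Edges with rigid labels are never fired.

\begin{lemma}\label{invariant}
In every diagram over $\Delta$ the following hold.
\begin{enumerate}
\item Each edge is fired by at most one cell, and each vertex has exactly one origin.
\item Each vertex and edge is represented by a term. The terms representing a given vertex are well-typed in $\Delta$ and equal in $\M$.
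\item Each move other than {\rm(V)} gives an anodyne context morphism from the new diagram to the old one.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Only (ME) needs attention. Suppose $p$ is unfired, so that it is the origin of $x$. If $p'$ is unfired, the two origins are identified. Otherwise the merged edge is fired once, and the origin of $x'$ is the only one left.

(2) We choose for each vertex $x\in X$ a representing term $|x|\in|X|$. We maintain that a variable or universe representing $x$ is equal to $|x|$, and that $c(|\vec y|)\doteq|x|$ for each edge with label $c$, arguments $\vec y$ and target $x$. It then follows by induction on terms that every term representing $x$ is equal to $|x|$.

In (V) choose the variable. In (E) and (C) the terms $|\xi(z)|$ fit the context $\Delta_c$ or $\Delta_\rho$, by $(\dagger)$ applied to the types in that context. Rule 3 then supplies the new term, and rule 4 the new equality. In (ME) both $|x|$ and $|x'|$ are equal to $c(|\vec y|)$, so either may be kept. The move (MC) changes no vertices.

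(3) The moves (E) and (C) are instances of Lemma \ref{anodyne}(2), and the merges are instances of Lemma \ref{anodyne}(3). In (ME) at least one of $x,x'$ is a variable, since distinct universes have distinct types. In (MC) the edges are distinct by (1).
\end{proof}

\subsection{Closing a diagram}

A \emph{conflict} is a pair of distinct edges with the same label and boundary. A diagram is \emph{closed} if it has no conflict and (MC) does not apply. Note that we have no move for a general conflict whose edges have the same target: that would be an instance of UIP. The purpose of this subsection is to show that we never need one.

\begin{lemma}\label{agree}
Suppose {\rm(MC)} does not apply to $E$, and let $\xi,\xi':D\to E$ agree on the named vertices. Then either $\xi=\xi'$, or they send some edge of $D$ to the two edges of a conflict.
\end{lemma}

\begin{proof}
Compose both maps with the moves that built $D$, and consider the first stage at which they differ. This is not a move (V), by assumption, and not a merge, since merges are surjective. It is not a move (C), since a cell of $E$ is determined by its label and boundary, and determines the edge it fires. So it is a move (E), and the images of the new edge form a conflict.
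\end{proof}

In a closed diagram, therefore, an edge is determined by its label and its arguments, and a term represents at most one vertex.

\begin{lemma}\label{reduce}
\begin{enumerate}
\item If $t$ represents an edge fired by a cell with label $\rho$ and boundary $\xi$, then $t$ reduces to a $\rho$-redex whose substitution $\theta$ is such that each $\theta(z)$ represents $\xi(z)$.
\item If $t$ represents a vertex, then $t$ reduces to a term which is, or represents, its origin.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas \ref{invariant}(2) and \ref{termination} we may prove both claims by $\succ$-induction on $t$.

(1) If $\rho$ has an eliminated argument, the image of the constructor edge is unfired, so it is the origin of its target. By (2), the corresponding argument of $t$ reduces to a term representing that edge. Now apply (O2). If $\rho$ has no eliminated argument, (O2) applies at once.

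(2) If $t$ does not already have the required form, it represents a fired edge into the vertex. By (1) it reduces in at least one step to $r[\theta]$. This represents the same vertex by $(\dagger)$, so the induction hypothesis applies.
\end{proof}

\begin{proposition}\label{close}
A diagram to which no merge applies is closed.
\end{proposition}

\begin{proof}
Suppose there is a conflict. The two edges of a conflict are represented by the same terms. Among all terms representing conflicts choose $t$ minimal for the transitive closure of $\succ$, and let $p,p'$ be a conflict which it represents.

Suppose $p$ is unfired. As (ME) does not apply, both edges have the same target $x$. Since $p$ is the only origin of $x$, the edge $p'$ is fired. By Lemma \ref{reduce}(1) and $(\dagger)$, the term $t$ reduces in at least one step to a term representing $x$. By Lemma \ref{reduce}(2) it reduces further to a term representing $p$. This contradicts minimality.

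So both edges are fired, by cells with labels $\rho,\rho'$ and boundaries $\xi,\xi'$. If there is an eliminated argument, the images of the two constructor edges are origins of the same vertex, and hence coincide. By (O1) and (O2), in all cases $\rho=\rho'$ and the boundaries agree on the named vertices. The cells are distinct and (MC) does not apply, so $\xi\neq\xi'$.

By Lemma \ref{agree}, some edge of $\partial\rho$ is sent to a conflict. It is not the constructor edge, so it is represented by some $u\in R_\rho$. By Lemma \ref{reduce}(1) and $(\dagger)$, there is a non-empty $\succ$-chain from $t$ to a term $u[\theta]$ representing this conflict. Again this contradicts minimality.
\end{proof}

Each merge removes an edge. So a diagram with $m$ edges can be closed by at most $m$ merges, chosen in any order. The reductions above occur only in the proof of this fact, and are never carried out.

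\subsection{From derivations to diagrams}

A judgement $t\in A$ \emph{holds} in a diagram if $t$ represents a vertex whose type is represented by $A$. A judgement $t\doteq t'$ holds if both terms represent the same vertex. Moves preserve judgements which hold.

\begin{lemma}\label{replay}
Let $D$ be a diagram over $\Delta'$, and let $\sigma\in\Delta'$ hold in a closed diagram $E$. Then moves other than {\rm(V)} lead from $E$ to a closed $E'$ with a map $D\to E'$ sending the named vertices to those represented by $\sigma$. This takes at most as many additions as were used to build $D$.
\end{lemma}

\begin{proof}
Follow the moves that built $D$. At a move (V) for $z_j\in B_j$, use the vertex represented by $\sigma_j$. It has the right type by $(\dagger)$, since $B_j[\sigma]$ represents only one vertex. At a move (E) or (C), make the same move in $E$ and close the result. At a merge, the map already factors through it, because $E$ is closed.
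\end{proof}

\begin{proposition}\label{derivation}
If the premises of an inference of $\M$ hold in a closed diagram, then moves lead to a closed diagram in which its conclusion holds. The move {\rm(V)} is used only to introduce a variable not yet named.
\end{proposition}

\begin{proof}
Rule 1 is the move (V). For rule 3, apply Lemma \ref{replay} to $\partial c$, make the move (E), and close. For rule 4, apply it to $\partial\rho$, make the move (C), and close. In both cases the conclusion holds by $(\dagger)$. The other rules need no moves, since in a closed diagram terms determine their vertices, and labels and arguments determine edges.
\end{proof}

\section{The coherence theorem}

We now construct the data assumed in Section 5. We treat the objective constants by induction on weight, each conversion being followed by its two equations. After that we treat the $\lambda_{\mathcal D}$ in order of generation.

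\subsection{Objective constants}

Let $S$ be a finite set of objective terms in $\Theta$. The \emph{free diagram} $F(\Theta,S)$ over $\Theta^*$ has a vertex $x_t\in x_{\ty(t)}$ for each $t$ in the closure of $S$, where $x_{\U_i}\equiv\U_i$. For each compound $t\equiv s[\sigma]$ in the closure, with $s$ principal, it has an edge $p_t$ into $x_t$ with label $c_s$. We put
\[ \partial c_s:=F(\Delta_s,\{\ty(s)\}),\qquad X_{c_s}:\equiv x_{\ty(s)}, \]
and the boundary of $p_t$ sends $x_u,p_u$ to $x_{u[\sigma]},p_{u[\sigma]}$. This makes sense because types and components commute with substitution, and it is not circular by Lemma \ref{weight}. Listing the closure as in Section 3, we build the free diagram by moves (V) and (E). It is closed, and $t^*$ represents $x_t$.

Together with $c_s^\flat$ we construct a path $\kappa_s$ in $\Delta_s$, in such a way that
\[ \kappa(x_t):\equiv t,\qquad \kappa(p_{s[\sigma]}):\equiv\kappa_s[\sigma] \]
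defines a context morphism $\kappa:\Theta\to F(\Theta,S)$ for each free diagram. This morphism is anodyne: it substitutes for the pairs $(x_t,p_t)$ one at a time, and each step is a section as in Lemma \ref{anodyne}(2), with parameters.

For $\partial c_s$ the morphism $\kappa$ is available by induction. Extending $s$ along it gives both
\[ c_s^\flat\in X_{c_s}\qquad\text{and}\qquad\kappa_s\in c_s^\flat(\kappa)=s. \]
Applying $\kappa$ to the boundary of $p_{s[\sigma]}$ gives literally $\kappa[\sigma]$. So $\kappa_s[\sigma]$ has the type required of $\kappa(p_{s[\sigma]})$.

\subsection{Computation}

Let $\gamma\in l=_T r$ be a principal conversion. Let $S$ consist of $T$, $r$ and the components of $l$. Write $a=l$ for the type of the path $q_0:\equiv\kappa(p_l)$.

For the first equation $\rho$ put $\partial\rho:=F(\Delta_\gamma,S)$. This contains the boundary of $p_l$, which we take as $\zeta$. Define $\rho^\flat$ by extending $q_0\cdot\gamma\in a=r$ along $\kappa$. The weights show that all compound terms in this closure translate to auxiliary terms, except possibly the eliminated argument. In particular $l$ is not among them, since otherwise $l^*\succ l^*$.

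It follows that $\partial c_\gamma$ is $\partial\rho$ followed by the two pairs $(x_l,p_l)$ and $(x_{l=r},p_{l=r})$. For the second equation $\rho'$, obtain $\partial\rho'$ from $F(\Delta_\gamma,S\cup\{\op{refl}(T;r)\})$ by one move (C) for $\rho$, which adds $p$ and $\alpha$. The map $\zeta':\partial c_\gamma\to\partial\rho'$ sends the two pairs to $(x_r,p)$ and $(x_{r=r},p_{r=r})$. All labels of edges precede $c_\gamma$, so the edges are represented by auxiliary terms.

We need a path $c_\gamma^\flat(\zeta')=x_{\op{refl}(T;r)}$. By Lemma \ref{anodyne} it suffices to find one after substituting $\kappa$, and after substituting for $p,\alpha$ the path $q_0\cdot\gamma$ and the proof that $\rho^\flat$ extends it. For $y\in T$ and $q\in a=y$, define
\[ g(y,q):\equiv c_\gamma^\flat\bigl(\kappa,\ y,\ q,\ y=_T r,\ \kappa(p_{y=r})\bigr)\in y=_T r. \]
Our task is to prove $g(r,q_0\cdot\gamma)=\op{refl}$. We know that $g(l,q_0)=\gamma$, by $\kappa_\gamma$. Since the section $(l,q_0)$ is anodyne, it follows that
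\[ q\cdot g(y,q)=q_0\cdot\gamma \]
for all $y$ and $q$. Take $y:\equiv r$ and $q:\equiv q_0\cdot\gamma$, and cancel.

\subsection{Abstraction}

Let $s\equiv\Pi(A,[x]B)$ be principal. Put $F_0:=F(\Delta_s,\{s,A\})$ and
\[ F_1:=F([\Delta_s,x\in A],\{s,B\})=[F_0,x,\Phi], \]
where $\Phi$ is a list of pairs added by (E). For the application constant $e$ belonging to $s$ we have $\partial e=[F_1,f\in x_s]$. We write iterated application by juxtaposition.

\begin{lemma}\label{abs}
In the context $[F_0,\ g\in\Pi x\,\Pi\Phi.\,x_B]$ there is a term $\op{abs}(g)\in x_s$ such that $e^\flat(F_1,\op{abs}(g))=g\,x\,\Phi$ is inhabited in $[F_1,g]$.
\end{lemma}

\begin{proof}
Define $\op{abs}(g)$ by extending $\lambda x.\,g\,x\,\kappa(\Phi)\in s$ along $\kappa$, with parameter $g$. It suffices to construct the required path after substituting $\kappa$ for $F_1$. There we have
\[ e^\flat(\kappa,\op{abs}(g))=\op{abs}(g)\,x=(\lambda x.\,g\,x\,\kappa(\Phi))\,x=g\,x\,\kappa(\Phi), \]
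by the defining paths of the two extensions and by $\op{betaconv}$.
\end{proof}

Now let $\mathcal D$, $\sigma$ and $t$ be as in the definition of $\lambda_{\mathcal D}$. Apply Proposition \ref{derivation} to the lines before the introduction of $x$, and then Lemma \ref{replay} to $F_0$ and $\sigma$. This gives a closed diagram $G$ with a map $F_0\to G$, which we suppress in the notation. Put $\partial\lambda_{\mathcal D}:=G$.

Form $[G,x,\Phi]$, close it, and process the remaining lines of $\mathcal D$ to obtain a diagram $H$. The context morphism $H\to[G,x,\Phi]$ is anodyne, and $t$ represents a vertex $x_t$ of $H$ whose type is the image of $x_B$. Let $t^\circ\in x_B$ be an extension of $x_t$, and define
\[ g_0:\equiv\lambda x\,\lambda\Phi.\,t^\circ,\qquad \lambda_{\mathcal D}^\flat:=\op{abs}(g_0). \]

For the equation $\rho$ of $\lambda_{\mathcal D}$, obtain $\partial\rho$ from $H$ by adding a vertex $f$ and the constructor edge $p\in\lambda_{\mathcal D}^\flat=f$. The other edges are represented by auxiliary terms, by Lemma \ref{invariant}(2). The path $\rho^\flat$ is the composite
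\[ e^\flat(F_1,f)=e^\flat(F_1,\op{abs}(g_0))=g_0\,x\,\Phi=t^\circ=x_t. \]
These steps use, in turn, $p$ and the definition of $\lambda_{\mathcal D}^\flat$, Lemma \ref{abs}, one $\op{betaconv}$ for each variable, and the defining path of $t^\circ$. This completes the construction.

\subsection{Conservativity in polynomial time}

\begin{theorem}\label{coherence}
Let $A$ be a type in a context $\Gamma$ of objective type theory.
\begin{enumerate}
\item If $\M$ derives $\Gamma^*\vdash t\in A^*$, then $A$ is inhabited in $\Gamma$.
\item If $\Gamma\vdash a,b\in A$ and $\M$ derives $\Gamma^*\vdash a^*\doteq b^*$, then $a=_A b$ is inhabited in $\Gamma$.
\end{enumerate}
In both cases a script for an inhabitant can be computed in time polynomial in the size of the derivation, as defined in Section \ref{size}, where the closure of $\{A\}$, respectively $\{a,b\}$, in $\Gamma$ is included among the data.
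\end{theorem}

\begin{proof}
(1) Start from the closed diagram $E_0=F(\Gamma,\{A\})$, in which all variables are named. Apply Proposition \ref{derivation} to each line. We obtain an anodyne context morphism $E\to E_0$ and a vertex of $E$ whose type is the image of $x_A$. Extend this vertex to a term of type $x_A$ in $E_0$, and substitute $\kappa$. The result has type $A$ in $\Gamma$.

(2) Start from $F(\Gamma,\{a,b\})$. The vertices $x_a$ and $x_b$ have the same image in $E$. So reflexivity extends to a term of type $x_a=x_b$, and we substitute $\kappa$ as before.

It remains to estimate the time. Let $n$ be the size of the input. There are $O(n)$ constants and equations to interpret, and each free diagram we use has $O(n)$ variables. By Lemma \ref{replay}, a line which uses an objective constant or a computation equation causes $O(n)$ additions. A line which uses $\lambda_{\mathcal D}$ causes $O(n)$ additions plus those caused by $\mathcal D$. There are at most $n$ lines, counting those in the copies of the derivations $\mathcal D$. So every diagram is built with $O(n^2)$ additions, and therefore with $O(n^2)$ merges. Merges, and the vertices represented by given terms, are found by inspection.

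The type of each variable of a diagram is a vertex or an identity type containing a bounded number of defined constants applied to variables and universes. Hence all diagrams have polynomial length. Along a move, a type is only renamed. Along the steps of $\kappa$, each variable is replaced once, by a term of polynomial length in the variables of $\Theta$. So each extension consists of polynomially many applications of Lemma \ref{anodyne} to data of polynomial length.

For each constant and equation we perform a bounded number of extensions and polynomially many further steps of path algebra, naming each result by a definition. The total time is therefore polynomial in $n$.
\end{proof}

\section{Homotopy canonicity}

Diagrams also give the remaining facts we need about $\M$.

\begin{lemma}\label{inject}
If $k(\sigma)\doteq k'(\tau)$ is derivable and $k,k'$ are rigid, then $k=k'$ and all $\sigma_j\doteq\tau_j$ are derivable. A universe is equal neither to a different universe nor to a term with a rigid head.
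\end{lemma}

\begin{proof}
By Proposition \ref{derivation} the equation holds in some diagram. Edges with rigid labels are origins, and so are universes. Now apply Lemma \ref{invariant}(1) and (2).
\end{proof}

A \emph{value} is a term built from rigid constants and universes alone.

\begin{proposition}\label{value}
Every closed well-typed term of $\M$ is equal to a unique value, which can be computed.
\end{proposition}

\begin{proof}
Uniqueness follows from Lemma \ref{inject}. If the term is not a value, choose a minimal subterm $u$ which is not one. We show that $u$ is a redex and is equal to its contractum. By Lemma \ref{termination}, repeating this step leads to a value.

If the head of $u$ is a conversion, its second equation applies. Otherwise the head is an eliminator. Its eliminated argument is a value, with a type $c(\sigma)$ for some type former $c$. By uniqueness of types and Lemma \ref{inject}, this value is $k(\tau)$ for a constructor $k$, possibly some $\lambda_{\mathcal D}$, whose declared type instantiates to $c(\sigma')$ with $\sigma'\doteq\sigma$.

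By Remark \ref{groups}, or by the abstraction rule, there is an equation for this eliminator and $k$. Let $\theta$ be the substitution of the redex $u$. The equalities $\sigma'\doteq\sigma$ show that $\theta$ is well-typed and that $u\doteq l[\theta]$:
\begin{itemize}
\item for $\op{app}$, they identify the arguments for its parameters with those prescribed by $k$;
\item for $\op{split}$, they identify the arguments for the parameters of $\op{pair}$ with those prescribed by the eliminator;
\item for $\op{idrec}$, they identify the type in $\op{refl}$ with the prescribed one, and its element with both endpoints;
\item for $\op{natrec}$, there is nothing to identify.
\end{itemize}
Rule 4 now gives $u\doteq r[\theta]$.
\end{proof}

\begin{theorem}\label{canonicity}
In objective type theory with $\Pi$, $\Sigma$, identity types, $\N$ and universes, and without further axioms, the following hold.
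\begin{enumerate}
\item From $\vdash t\in\N$ one can compute a number $n$ and a term $\vdash p\in t=_{\N}\op{succ}^n(0)$.
\item For $\vdash a,b\in A$, the type $a=_A b$ has a closed inhabitant if and only if $a^*$ and $b^*$ have the same value. In particular this is decidable.
\item For $\vdash p,q\in a=_A b$, the type $p=q$ has a closed inhabitant.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By uniqueness of types and Lemma \ref{inject}, the values of type $\N^*$ are the translated numerals. So Proposition \ref{value} computes $n$ with $t^*\doteq\op{succ}^n(0)^*$, and a derivation of this can be found effectively. Apply Theorem \ref{coherence}(2) and unfold the definitions.

(2) If the values agree, apply Theorem \ref{coherence}(2). Conversely, let $\vdash p\in a=_A b$. The value of $p^*$ is the reflexivity constant applied to some $X$ and $w$. Comparing types, Lemma \ref{inject} gives $X\doteq A^*$ and $a^*\doteq w\doteq b^*$.

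(3) The same argument gives $p^*\doteq\op{refl}(A;a)^*\doteq q^*$. Apply Theorem \ref{coherence}(2) once more.
\end{proof}

\begin{remark}
Theorem \ref{coherence} would be false if $\M$ had the rule $\xi$. The closed terms $\lambda x.x$ and $\lambda x.(\lambda y.y)x$ of type $\N\to\N$ have different principal generalisations, so their values have different heads. By Theorem \ref{canonicity}(2) they are not provably equal.
\end{remark}

\begin{remark}
Nor can the size of the derivation in Theorem \ref{coherence} be replaced by the size of its conclusion. Let the closed term $f$ compute a primitive recursive predicate which is not elementary. For each numeral $m$, the theory $\M$ derives $(f\,m)^*\doteq k^*$ for the correct truth value $k$. If $f\,m=k$ always had a script of length elementary in $m$, exhaustive search would decide the predicate in elementary time.
\end{remark}

\section{Directions for future research}

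Theorem \ref{coherence} allows arbitrary axioms in the context, but Theorem \ref{canonicity} does not. It would be interesting to combine the first-order presentation of Section 3 with the methods of \cite{ks,bocquetrezk}, so as to cover univalence.

There are also two questions about size. Our measure charges for the derivation of a function body at every line which uses its constant or its equation. We do not know whether a polynomial bound survives if each body is charged only once. And in the presence of function extensionality one can ask for a polynomial translation of derivations which use $\xi$, still without UIP. Our argument does not give this: once functions with different bodies are identified, a vertex can have two rigid origins, and Proposition \ref{close} no longer applies.

\appendix
\section{Rules for objective type theory}

The ambient context is omitted. Wherever they occur, we have the premises $A\in\U_i$ and $x\in A\vdash B\in\U_j$. The rules for $\Pi$ and $=$ are those of \cite{bb}, with the arguments reordered so that parameters come first.

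\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Term & Further premises & Type\\\hline
\multicolumn{3}{l}{\emph{Type formers}}\\
$\Pi(A,[x]B)$, $\Sigma(A,[x]B)$ & & $\U_{\max(i,j)}$\\
$a=_A b$ & $a,b\in A$ & $\U_i$\\
$\N$ & & $\U_0$\\\hline
\multicolumn{3}{l}{\emph{Constructors}}\\
$\lambda(A,[x]B,[x]t)$ & $x\in A\vdash t\in B$ & $\Pi(A,[x]B)$\\
$\op{pair}(A,[x]B;a,b)$ & $a\in A$, \ $b\in B[a/x]$ & $\Sigma(A,[x]B)$\\
$\op{refl}(A;a)$ & $a\in A$ & $a=_A a$\\
$0$, \ $\op{succ}(n)$ & $n\in\N$ & $\N$\\\hline
\multicolumn{3}{l}{\emph{Eliminators}}\\
$\op{app}(A,[x]B;f,a)$ & $f\in\Pi(A,[x]B)$, \ $a\in A$ & $B[a/x]$\\
$\op{split}(A,[x]B,[z]P,[x,y]d;p)$ & $z\in\Sigma(A,[x]B)\vdash P\in\U_k$ & $P[p/z]$\\
 & $x\in A,y\in B\vdash d\in P[\op{pair}(A,[x]B;x,y)/z]$ & \\
 & $p\in\Sigma(A,[x]B)$ & \\
$\op{idrec}(A,[x,y,u]P,[x]d;a,b,p)$ & $x,y\in A,u\in x=_A y\vdash P\in\U_k$ & $P[a,b,p/x,y,u]$\\
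 & $x\in A\vdash d\in P[x,\op{refl}(A;x)/y,u]$ & \\
 & $a,b\in A$, \ $p\in a=_A b$ & \\
$\op{natrec}([x]P,d_0,[x,y]d;n)$ & $x\in\N\vdash P\in\U_k$, \ $d_0\in P[0/x]$ & $P[n/x]$\\
 & $x\in\N,y\in P\vdash d\in P[\op{succ}(x)/x]$ & \\
 & $n\in\N$ & \\\hline
\end{tabular}
\end{center}

The conversions are listed below. Each has the premises needed to form the left side of its equality, which is taken in the type of that left side. The letter $\pi$ stands for the parameters of the eliminator.
\begin{align*}
\op{betaconv}(A,[x]B,[x]t;a)&\in\op{app}(A,[x]B;\lambda(A,[x]B,[x]t),a)=t[a/x]\\
\op{splitconv}(\pi;a,b)&\in\op{split}(\pi;\op{pair}(A,[x]B;a,b))=d[a,b/x,y]\\
\op{idconv}(\pi;a)&\in\op{idrec}(\pi;a,a,\op{refl}(A;a))=d[a/x]\\
\op{zeroconv}(\pi)&\in\op{natrec}(\pi;0)=d_0\\
\op{succconv}(\pi;n)&\in\op{natrec}(\pi;\op{succ}(n))=d[n,\op{natrec}(\pi;n)/x,y]
\end{align*}

\end{document}
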